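# A CONDITIONAL CHARACTERIZATION OF FULLY POLYNOMIAL APPROXIMABILITY FOR ROBUST OPTIMIZATION WITH CONTINUOUS DECISION-DEPENDENT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust optimization with continuous decision-dependent uncertainty (RO-CDDU), where a polyhedral uncertainty set depends affinely on decisions in a box and the worst-case costs of uncertainty are nonnegative. We determine which uncertainty models admit a fully polynomial-time approximation scheme (FPTAS) when the model may be preprocessed and the input is an arbitrary nominal linear program with costs at least one. Assuming a non-uniform exponential time hypothesis, a class of models admits such a scheme if and only if its worst-case cost can be approximated within $1+\varepsilon$ by a list of dual solutions of length polynomial in the model size and $1/\varepsilon$. The dimension, the rank, and the number of cost pieces are unrestricted. Without any complexity hypothesis, we give a stabilized column generation algorithm whose pool never exceeds a polynomial multiple of the shortest list for a polynomially smaller $\varepsilon$. Ordinary pricing can be exponentially worse. We evaluate the criterion explicitly for a family of multi-period demand response models with one cost piece.

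**Key words.** Robust Optimization, Decision-dependent Uncertainty, Approximation Schemes, Column Generation

**AMS subject classifications.** 90C17, 90C26, 90C60

## 1 Introduction

A robust optimization model protects a decision against every realization in an uncertainty set. If the set is a fixed polyhedron, duality turns a robust linear program into an ordinary one [2]. If the decision moves the set, duality produces bilinear terms, and a modeler needs to know which uncertainty sets remain usable. We study this question for the RO-CDDU model of Chen, Sun, and Yang [6]:

$$\min_{(x,y)\in\Omega}\ \max_{\xi\in\Xi(x)}\ \max_{k=1,\dots,K}\ a_k^\top x+b_k^\top y+d_k+c_k^\top\xi,\qquad \Xi(x)=\{\xi: W\xi\le h-Gx\}. \tag{1.1}$$

The decisions $x$ that affect the uncertainty lie in $X=[0,1]^n$. We split the data, which are rational, into two parts. The *uncertainty model* is $\mathcal M=(W,h,G,c_1,\dots,c_K)$, and $L$ denotes its encoding length. The *nominal instance* consists of a nonempty polyhedron $\Omega\subseteq X\times\mathbb R^{n_y}$, given by inequalities, and the nominal costs $a_k^\top x+b_k^\top y+d_k$. We require these costs to be at least one on $\Omega$, so that relative error is meaningful. The variables $y$ are continuous unless stated otherwise. For $K=1$, problem (1.1) asks to minimize a linear function plus a concave function defined by a linear program.

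The general problem is known to be hard. Reference [16] proves $\mathcal{NP}$-hardness for robust linear programs with decision-dependent polyhedral sets. Reference [6] proves strong $\mathcal{NP}$-hardness of RO-CDDU without integer variables. It also gives a sufficient condition for tractability, namely that few dual extreme points of the adversary's problem are relevant. Reference [18] studies the complexity of a wider range of robust problems. The reductions in [6; 16] design their own uncertainty sets, so they do not decide the status of a set that the modeler already has.

On the positive side, a common device is to replace a concave cost by a short list of linear ones. Reference [3] does this exactly for budgeted uncertainty, and Reference [17] gives approximate versions for knapsack uncertainty. References [10; 15] give approximation schemes for objectives of fixed rank. In multiobjective optimization such lists are called approximate convex Pareto sets. References [8; 12] construct them for a fixed number of objectives, and Reference [7] compares a greedy construction with the shortest list in the plane. We prove a converse to these results in arbitrary dimension. It follows the pattern of [11], where one side of a problem is restricted to an arbitrary class and the other is free.

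Our contributions are the following. Throughout, the worst-case costs are finite and nonnegative on $X$, and $N(\varepsilon)$ is the length of the shortest list of dual solutions that approximates their sum, plus one, within $1+\varepsilon$.

1. For every uncertainty model, we embed satisfiability on $\log_2N(\varepsilon)-O(\log L)$ variables into (1.1) with a relative gap $(\varepsilon/L)^{O(1)}$. Only the nominal instance depends on the formula.
2. We give a column generation algorithm with polynomial-time pricing whose pool has at most $\mathrm{poly}(L)\,N(\varepsilon^3/\mathrm{poly}(L))$ columns on every sequence of queries.
3. Under a non-uniform exponential time hypothesis, we conclude that a class of models has an FPTAS with preprocessing if and only if $N(\varepsilon)\le\mathrm{poly}(L/\varepsilon)$.
4. We determine $N(\varepsilon)$, up to polynomial changes, for a family of budgeted demand response models. Some of them have exponentially many relevant extreme points and still admit an FPTAS.

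The main difficulty is the gap. A dual extreme point may be optimal only by an exponentially small margin, and nearly optimal dual solutions may have unrelated slopes. We therefore replace extreme points by *stable* dual solutions. Their construction adapts the smooth variational principle [4] and logarithmic reweighting [5]. The reduction also uses grid shifting [13], hashing [19], and the evaluation of a Boolean formula on convex sets through disjunctive programming [1; 9].

Section 2 states the characterization and proves the reduction. Section 3 develops the algorithms and completes the proof. Section 4 treats demand response, and Section 5 concludes.

## 2 Computational Complexity

### 2.1 The Characterization

Let $\phi_k(x)=\max_{\xi\in\Xi(x)}c_k^\top\xi$. All models in this paper satisfy the following condition, which holds, for example, if each $\Xi(x)$ is bounded and contains the origin.

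**ASSUMPTION 1.** *For all $x\in X$ and all $k$, the set $\Xi(x)$ is nonempty and $0\le\phi_k(x)<\infty$.*

Exchanging the two maxima writes the objective of (1.1) as $\max_k\{a_k^\top x+b_k^\top y+d_k+\phi_k(x)\}$. We denote its optimal value by $\mathrm{OPT}$. Let $\mathcal H_k=\{\pi_k\ge0:W^\top\pi_k=c_k\}$. A *column* is a tuple $\pi\in\mathcal H_1\times\dots\times\mathcal H_K$, and it is *extreme* if each $\pi_k$ is an extreme point. Define

$$\Phi(x)=1+\sum_{k=1}^K\phi_k(x),\qquad \ell_\pi(x)=1+\sum_{k=1}^K\pi_k^\top(h-Gx).$$

By duality, $\Phi$ is the minimum of $\ell_\pi$ over the extreme columns, so it is concave. Standard bounds on basic solutions give an integer $B\ge2$, polynomial in $L$, such that $2^B$ bounds the number of extreme columns, the absolute values of their slopes, and $\Phi$ on $X$.

A *majorant* is an affine function $\ell$ with $\ell\ge\Phi$ on $X$. Its slopes are denoted by $\nabla_j\ell$. By the minimax theorem, $\ell$ is a majorant if and only if $\ell\ge\ell_\pi$ on $X$ for some column $\pi$. An affine function $g_0+g^\top x$ is nonnegative on $X$ if and only if $g_0+\sum_j\min\{g_j,0\}\ge0$. Hence the majorants form the projection of a polyhedron of size $\mathrm{poly}(L)$, and a column below a given majorant can be found by linear programming.

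An *$\varepsilon$-cover* is a finite set $\Pi$ of majorants with $\min_{\ell\in\Pi}\ell\le(1+\varepsilon)\Phi$ on $X$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-cover. Using columns in place of majorants gives the same number. From now on, $1/\varepsilon$ is a positive integer.

A class $\mathcal C$ of models has an *FPTAS with preprocessing* if there is an algorithm with the following property. For every $\mathcal M\in\mathcal C$ and every $\varepsilon$, there is an advice string of length $\mathrm{poly}(L/\varepsilon)$ with which the algorithm finds a $(1+\varepsilon)$-approximate solution of every nominal instance $I$ in time $\mathrm{poly}(|I|,L/\varepsilon)$. This describes an operator who fixes an uncertainty model and then solves many planning problems with it.

The lower bound uses the non-uniform, almost-everywhere form of the exponential time hypothesis of [14].

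**ASSUMPTION 2.** *There are $c>0$ and $m_0\ge1$ such that, for every $m\ge m_0$, every Boolean circuit deciding satisfiability of 3-CNF formulas in $m$ variables has at least $2^{cm}$ gates.*

**THEOREM 2.1.** *For a class $\mathcal C$ of models satisfying Assumption 1, consider the following statements.*

*(a) $\mathcal C$ has an FPTAS with preprocessing.*

*(b) There is a polynomial $p$ with $N(\varepsilon)\le p(L/\varepsilon)$ for all models in $\mathcal C$ and all $\varepsilon$.*

*Then (b) implies (a). Under Assumption 2, (a) implies (b).*

The proof is completed in Section 3.3.

### 2.2 Stable Majorants

Fix a model and $\varepsilon$, and set

$$\eta=\frac{\varepsilon}{32nB},\qquad \gamma=\frac{\varepsilon}{64n},\qquad r=\frac{\gamma}{48n},\qquad \delta=\frac{\eta r^2}{8}=\Theta\!\left(\frac{\varepsilon^3}{n^5B}\right). \tag{2.1}$$

The *scale* of $x\in X$ is the power of two $V$ with $4\Phi(x)\le V<8\Phi(x)$. There are at most $B+1$ scales. Slopes can be exponentially large, so we compare them logarithmically:

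$$\lambda(s)=\operatorname{sign}(s)\ln(1+|s|),\qquad d_V(\ell,\ell')=\max_j\big|\lambda(\nabla_j\ell/V)-\lambda(\nabla_j\ell'/V)\big|.$$

**DEFINITION 2.2.** A majorant $\ell$ is *stable at scale $V$*, with *witness* $u\in X$, if

(i) $\ell(u)\le V/2$, and $|\lambda(\nabla_j\ell/V)|\le nB+2$ for all $j$;

(ii) every majorant $\ell'$ with $\ell'(u)\le\ell(u)+\delta V$ satisfies $d_V(\ell,\ell')\le6r$.

Thus all majorants that are nearly optimal at the witness have nearly the same slopes. Section 3.3 proves that there are many stable majorants.

**PROPOSITION 2.3.** *For some scale $V$, there are at least $N(\varepsilon)/(B+1)$ majorants that are stable at scale $V$ and have pairwise $d_V$-distances greater than $\gamma$.*

### 2.3 A Gap Reduction for Every Uncertainty Model

**THEOREM 2.4.** *Let $\mathcal M$ satisfy Assumption 1, and let $m\ge1$ be an integer with $2^m\le N(\varepsilon)/(4(B+1))$. There are a scale $V$ and a string of length $\mathrm{poly}(L/\varepsilon)$, depending only on $(\mathcal M,\varepsilon,m)$, with the following property. Given the string and a CNF formula $Q$ in $m$ variables, one can construct in time $\mathrm{poly}(|Q|,L/\varepsilon)$ a nominal instance such that*

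$$Q\text{ unsatisfiable}\ \Rightarrow\ \mathrm{OPT}\ge2V,\qquad Q\text{ satisfiable}\ \Rightarrow\ \mathrm{OPT}\le2V\Big(1-\frac{\delta}{2K}\Big).$$

*Proof of Theorem 2.4.* Take the scale and the stable majorants from Proposition 2.3. Note that $m\le B$.

*Step 1: signatures.* Let $\omega=\ln(1+24r)$, so that $12r<\omega\le24r$. For integers $i$ with $|i|\le(nB+2)/(12r)$, define the thresholds

$$\tau_i=\operatorname{sign}(i)\,V\big((1+24r)^{|i|}-1\big).$$

They are rational, their number and encoding lengths are $\mathrm{poly}(L/\varepsilon)$, and $\lambda(\tau_i/V)=i\omega$.

A residue class modulo $2n$ *cuts* $\ell$ if $|i\omega-\lambda(\nabla_j\ell/V)|\le6r$ for some $j$ and some $i$ in the class. For each $j$ at most one integer $i$ qualifies, so at most $n$ classes cut a given $\ell$. Fix a class that cuts at most half of our majorants, and call the uncut ones *good*. There are at least $2^{m+1}$ good majorants.

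The *signature* $s(\ell)\in\{0,1\}^J$ of an arbitrary majorant lists the truth values of $\nabla_j\ell>\tau_i$, for all $j$ and all thresholds with $i$ in the fixed class. Signatures have two properties.

- Distinct good majorants have distinct signatures. Their distance exceeds $\gamma\ge2n\omega$, so in some coordinate a threshold of the class lies strictly between their slopes. Definition 2.2(i) ensures that its index is in our range.
- Suppose $\ell$ is good with witness $u$, and $\ell'$ is a majorant with $\ell'(u)\le\Phi(u)+\delta V$. By Definition 2.2(ii), $\nabla_j\ell'$ and $\nabla_j\ell$ lie strictly on the same side of every threshold of the class.

*Step 2: hashing.* A uniformly random affine map $A:\mathbb F_2^J\to\mathbb F_2^m$ takes uniform, pairwise independent values. For a fixed point of $\mathbb F_2^m$, the number of good signatures mapped to it has mean at least two and variance at most its mean. By Chebyshev's inequality, the point is missed with probability at most $1/2$. A union bound gives maps $A_0,\dots,A_m$ such that every point of $\mathbb F_2^m$ equals $A_t(s(\ell))$ for some $t$ and some good $\ell$. The string in the theorem consists of $V$, the residue class, and these maps.

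Given $Q$, consider the Boolean function

$$F^*(s)=\bigvee_{t=0}^m Q(A_t(s)).$$

A parity of at most $J$ bits, and its negation, have formulas of size $O(J^2)$ built from literals by $\wedge$ and $\vee$. Hence $F^*$ has such a formula of size $\mathrm{poly}(|Q|,L/\varepsilon)$. If $Q$ is unsatisfiable, then $F^*$ is identically zero. Otherwise $F^*(s(\ell))=1$ for some good $\ell$.

*Step 3: from formulas to polytopes.* Let $E=\{(x,z):x\in X,\ z\le\Phi(x)\}$ and $Z=X\times[0,V]$. The set $E$ is the projection of the system

$$x\in X,\qquad z\le1+\sum_kc_k^\top\xi_k,\qquad W\xi_k\le h-Gx\quad\forall k.$$

For each subformula $F$ of $F^*$, define a polytope

$$P_F=\begin{cases}\big(E+\mathbb R_+(-e_j,-\tau)\big)\cap Z&\text{if $F$ is the literal }\nabla_j\ell>\tau,\\ \big(E+\mathbb R_+(e_j,\tau)\big)\cap Z&\text{if $F$ is its negation},\\ P_{F'}\cap P_{F''}&\text{if }F=F'\wedge F'',\\ \operatorname{conv}(P_{F'}\cup P_{F''})&\text{if }F=F'\vee F''.\end{cases}$$

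Every $P_F$ contains $X\times\{0\}$. We claim the following.

(S) If $\ell$ is any majorant and $F(s(\ell))=0$, then $z\le\ell(x)$ on $P_F$.

(C) If $\ell$ is good with witness $u$ and $F(s(\ell))=1$, then $(u,\Phi(u)+\delta V)\in P_F$.

Consider the literal $\nabla_j\ell>\tau$. If it is false, then for $(x,z)\in E$ and $t\ge0$ we have

$$\ell(x-te_j)=\ell(x)-t\nabla_j\ell\ge z-t\tau,$$

which proves (S).

For (C), the point $(u,\Phi(u)+\delta V)$ lies in $Z$ by Definition 2.2(i). Suppose it lies outside the polyhedron $E+\mathbb R_+(-e_j,-\tau)$. Then it violates a valid inequality $\kappa z\le\ell'(x)$ with $\ell'$ affine. The polyhedron contains $(u,z)$ for all $z\le\Phi(u)$, so $\kappa>0$, and we may take $\kappa=1$. Validity on $E$ makes $\ell'$ a majorant, and validity along the ray gives $\nabla_j\ell'\le\tau$. The violation reads $\ell'(u)<\Phi(u)+\delta V$. This contradicts the second property of signatures. The negated literal is symmetric.

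Both claims pass through the gates. A false conjunction has a false operand, whose inequality holds on the intersection. A false disjunction has two false operands, whose common inequality holds on the convex hull. For (C), a point of both sets lies in their intersection, and a point of either set lies in their convex hull. In particular, the margin $\delta V$ does not shrink with the size of the formula.

The polytope $P_{F^*}$ is the projection of an explicit linear system of polynomial size. For an intersection, we concatenate the two systems. For a convex hull, we multiply their right-hand sides by $\theta$ and $1-\theta$, where $0\le\theta\le1$, and add the two projected points [1]. This is exact because both projections are nonempty and bounded. Each gate adds only $O(n)$ variables and constraints.

*Step 4: the nominal instance.* Let $\Omega$ be given by

$$(x,z)\in P_{F^*},\qquad v_k\ge1\quad\forall k,\qquad \sum_{k=1}^Kv_k=2KV+1-z.$$

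The vector $y$ collects $z$, $v$, and the auxiliary variables, and the $k$-th nominal cost is $v_k$. Taking $z=0$ shows that $\Omega$ is nonempty.

If $Q$ is unsatisfiable, then (S) applies to every majorant, so $z\le\Phi(x)$ on $\Omega$. Bounding the maximum by the average gives

$$\max_k\{v_k+\phi_k(x)\}\ \ge\ 2V+\frac{\Phi(x)-z}{K}\ \ge\ 2V.$$

If $Q$ is satisfiable, then (C) gives a witness $u$ with $(u,\Phi(u)+\delta V)\in P_{F^*}$. Set $v_k=2V-\delta V/K-\phi_k(u)$. These values have the required sum, and they are at least one because $\phi_k(u)\le V/2$. The objective value is $2V-\delta V/K$. ■

## 3 Model Reformulation and Algorithms

### 3.1 Reformulation Based on a Cover

For a column $\pi$, consider the linear program

$$\min_{(x,y)\in\Omega}\ \max_k\ \big\{a_k^\top x+b_k^\top y+d_k+\pi_k^\top(h-Gx)\big\}. \tag{3.1}$$

**PROPOSITION 3.1.** *Solving (3.1) for each column of an $\varepsilon$-cover and keeping the best solution gives a $(1+K\varepsilon)$-approximate solution of (1.1). The same holds if integrality constraints are added to both problems.*

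*Proof of Proposition 3.1.* By weak duality, the objective of (3.1) is at least that of (1.1). Let $(x^*,y^*)$ be optimal for (1.1), and choose $\pi$ in the cover with $\ell_\pi(x^*)\le(1+\varepsilon)\Phi(x^*)$. The errors $\pi_k^\top(h-Gx^*)-\phi_k(x^*)$ are nonnegative and sum to at most $\varepsilon\Phi(x^*)$. Thus (3.1) has value at most $\mathrm{OPT}+\varepsilon\Phi(x^*)$. Finally, $\mathrm{OPT}\ge1+\phi_k(x^*)$ for each $k$, so $\Phi(x^*)\le K\cdot\mathrm{OPT}$. ■

### 3.2 Stabilized Pricing

Ordinary pricing at a point $x$, as in [6], returns an optimal extreme column. We give up a little optimality at $x$ to obtain stability. Let $V$ be the scale of $x$. Put $\sigma_j=1$ if $x_j\le1/2$ and $\sigma_j=-1$ otherwise, and define

$$q_j(\ell)=3+\sigma_j\nabla_j\ell/V.$$

**Algorithm 3.1** Stabilized Pricing at a Rational Point $x\in X$

1. **Initialization:** $\ell\leftarrow\ell_\pi$ for an extreme column with $\ell_\pi(x)=\Phi(x)$.
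2. Set $u_j=x_j+\eta\sigma_j/q_j(\ell)$ for all $j$.
3. By solving $2n$ linear programs, look for a majorant $\ell'$ and an index $j$ with
$$\ell'(u)\le\ell(u)+\delta V,\qquad |q_j(\ell')/q_j(\ell)-1|\ge r.$$
4. If there is none, **return** $(\ell,u)$. Otherwise round every coefficient of $\ell'$ up to a multiple of $\delta/(2n)$, call the result $\ell$, and go to step 2.

**LEMMA 3.2.** *Algorithm 3.1 runs in time polynomial in $L/\varepsilon$ and the encoding length of $x$. Its output $\ell$ has encoding length $\mathrm{poly}(L/\varepsilon)$, is stable at scale $V$ with witness $u$, and satisfies*

$$\ell(x)\le\Phi(x)+\varepsilon V/32. \tag{3.2}$$

*Proof of Lemma 3.2.* A majorant $\ell$ is nonnegative at $x+\sigma_je_j/2\in X$. Hence $\ell(x)\le V$ implies $q_j(\ell)\ge1$ for all $j$. For such majorants, define the potential

$$\Psi(\ell)=\frac{\ell(x)-\Phi(x)}{V}+\eta\sum_{j=1}^n\ln q_j(\ell).$$

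All its terms are nonnegative. We show that every iterate is a majorant with $\ell(x)\le V$ and $\Psi(\ell)\le\varepsilon/32$. This holds initially, because $q_j\le3+2^B/4\le e^B$ and $\eta nB=\varepsilon/32$.

Suppose it holds for the current $\ell$, and write $q_j=q_j(\ell)$. Then (3.2) holds, $\ell(x)\le9V/32$, and $\ln q_j\le nB$. We have $u=(1-2\eta)x+2\eta\bar x$, where $\bar x_j=x_j+\sigma_j/(2q_j)\in[0,1]$. So $u\in X$, and

$$\ell(u)=\ell(x)+\eta V\sum_j\frac{q_j-3}{q_j}\le\frac{9V}{32}+\eta nV\le\frac V3.$$

Also $1+|\nabla_j\ell|/V\le3q_j$, so $|\lambda(\nabla_j\ell/V)|\le nB+2$. This proves Definition 2.2(i).

Now let $\ell'$ be any majorant with $\ell'(u)\le\ell(u)+\delta V$. Since $\ell'(\bar x)\ge0$, we have $\ell'(x)\le\ell'(u)/(1-2\eta)\le V/2$. Thus $\Psi(\ell')$ is defined. With $t_j=q_j(\ell')/q_j$, the definition of $u$ gives

$$\frac{\ell'(u)-\ell(u)}V=\frac{\ell'(x)-\ell(x)}V+\eta\sum_j(t_j-1),$$

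and therefore

$$\Psi(\ell')-\Psi(\ell)\le\delta-\eta\sum_j(t_j-1-\ln t_j). \tag{3.3}$$

Each summand is nonnegative, and it is at least $r^2/4$ when $|t_j-1|\ge r$. So a majorant found in step 3 lowers $\Psi$ by at least $\eta r^2/4-\delta=\delta$.

Rounding up preserves the majorant property because $X\subseteq\mathbb R^n_+$. It raises the value at $x$ by at most $\delta$, so that value stays below $V$. It changes each $\ln q_j$ by at most $\delta/(2nV)$. Since $V\ge4$, it raises $\Psi$ by at most $\delta/2$. The invariant is thus preserved, and there are at most $1+\varepsilon/(16\delta)$ iterations. Each rounded iterate has slopes at most $3Ve^{nB}$ in absolute value, and its value at $x$ lies in $[0,V]$. Its encoding length is therefore polynomial, and the bound on the running time follows.

At termination, every $\ell'$ as above has $|t_j-1|<r$, and hence $|\ln t_j|\le2r$. For $s$ between $\nabla_j\ell/V$ and $\nabla_j\ell'/V$, we have $3+\sigma_js\ge1$ and

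$$\lambda'(s)=\frac1{1+|s|}\le\frac3{3+\sigma_js}.$$

Integrating gives $d_V(\ell,\ell')\le3\max_j|\ln t_j|\le6r$, which is Definition 2.2(ii). ■

The next lemma shows that majorants with similar slopes can replace one another, even if they were generated at distant points.

**LEMMA 3.3.** *Let $x,x'\in X$ have the same scale $V$. Let the majorants $\ell$ and $\ell'$ satisfy (3.2) at $x$ and $x'$, respectively. If $d_V(\ell,\ell')\le\gamma$, then $\ell'(x)\le(1+\varepsilon)\Phi(x)$.*

*Proof of Lemma 3.3.* Fix $j$, and write $g=\nabla_j\ell$, $g'=\nabla_j\ell'$, $w=x_j-x_j'$, and $\mu=\min\{|g|,|g'|\}$. The bound on $d_V$ gives

$$|g'-g|\le\gamma\big(V+\max\{|g|,|g'|\}\big)\le\gamma e^\gamma(V+\mu)\le2\gamma(V+\mu).$$

We claim that $\mu|w|\le V$. If $g$ and $g'$ have opposite signs, then $\mu\le(e^\gamma-1)V\le V$. Otherwise $gw\ge0$ or $g'w\le0$. In the first case, $\ell(x-we_j)\ge0$ gives $|gw|\le\ell(x)\le V$. In the second, $\ell'(x'+we_j)\ge0$ gives $|g'w|\le\ell'(x')\le V$. This proves the claim, and so $|(g'-g)w|\le4\gamma V$.

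Since $\ell(x')\ge\Phi(x')$, we have $\ell'(x')-\ell(x')\le\varepsilon V/32$. Therefore

$$\begin{aligned}\ell'(x)&=\ell(x)+\big(\ell'(x')-\ell(x')\big)+(\nabla\ell'-\nabla\ell)^\top(x-x')\\&\le\Phi(x)+\frac{\varepsilon V}{16}+4n\gamma V=\Phi(x)+\frac{\varepsilon V}8\le(1+\varepsilon)\Phi(x).\qquad\blacksquare\end{aligned}$$

### 3.3 Column Generation Algorithm

The query points in the following algorithm are arbitrary. They may, for example, be the master solutions produced while solving many different nominal instances.

**Algorithm 3.2** Stabilized Column Generation

1. **Initialization:** $\Pi\leftarrow\emptyset$.
2. **For** each rational query $x\in X$: if $\ell(x)>(1+\varepsilon)\Phi(x)$ for all $\ell\in\Pi$, run Algorithm 3.1 at $x$ and add the resulting majorant to $\Pi$.

**THEOREM 3.4.** *Under Assumption 1, for every sequence of queries, the pool of Algorithm 3.2 satisfies $|\Pi|\le(B+1)N(\delta)$, with $\delta$ as in (2.1). If a query passing the test in step 2 is supplied as long as one exists, the algorithm ends with an $\varepsilon$-cover.*

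*Proof of Theorem 3.4.* Two majorants added at the same scale $V$ have distance greater than $\gamma$. Otherwise, by Lemma 3.3, the earlier one would have prevented the addition of the later one.

Let $\Pi^*$ be a smallest $\delta$-cover. For $\ell\in\Pi$ with scale $V$ and witness $u$, choose $\ell^*\in\Pi^*$ with

$$\ell^*(u)\le(1+\delta)\Phi(u)\le\ell(u)+\delta V.$$

Stability gives $d_V(\ell,\ell^*)\le6r$. Since $12r\le\gamma$, the map $\ell\mapsto(V,\ell^*)$ is injective, which proves the bound.

If $\Pi$ is not an $\varepsilon$-cover, the points passing the test form a nonempty relatively open subset of $X$. This subset contains a rational point, so the process can stop only at an $\varepsilon$-cover. ■

*Proof of Proposition 2.3.* Run Algorithm 3.2 until $\Pi$ is an $\varepsilon$-cover. Then $|\Pi|\ge N(\varepsilon)$, so some scale accounts for at least $N(\varepsilon)/(B+1)$ of its members. They are stable by Lemma 3.2 and separated by the first paragraph of the preceding proof. ■

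*Proof of Theorem 2.1.* (b) $\Rightarrow$ (a). Apply Theorem 3.4 with $\varepsilon/K$ in place of $\varepsilon$. By (b) and Lemma 3.2, the resulting cover has total encoding length $\mathrm{poly}(L/\varepsilon)$. Use it as the advice, replace each majorant by a column below it, and apply Proposition 3.1.

(a) $\Rightarrow$ (b). Fix $\mathcal M\in\mathcal C$ and $\varepsilon$, and let

$$m=\left\lfloor\log_2\frac{N(\varepsilon)}{4(B+1)}\right\rfloor\le B.$$

Suppose $m\ge m_0$. Given a 3-CNF formula in $m$ variables, construct the instance of Theorem 2.4 and run the scheme with accuracy $\delta/(2K)$. The value of the returned solution can be computed by $K$ linear programs, and it is below $2V$ exactly when the formula is satisfiable.

Hard-wiring the model and both advice strings gives a circuit with at most $(L/\varepsilon)^C$ gates, where $C$ depends only on the scheme. Assumption 2 then yields $2^m\le(L/\varepsilon)^{C/c}$. Including the case $m<m_0$, we obtain

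$$N(\varepsilon)\le8(B+1)\max\big\{2^{m_0},(L/\varepsilon)^{C/c}\big\}.\qquad\blacksquare$$

Theorem 2.1 also transfers tractability to mixed-integer problems. Under Assumption 2, any FPTAS for continuous nominal instances, however it works, implies that short covers exist. By Proposition 3.1, these covers reduce the approximation of mixed-integer instances to polynomially many deterministic problems, in the manner of [3].

### 3.4 The Roles of Stabilization and Preprocessing

**Ordinary pricing can be exponentially worse.** Let $n$ be even, $\zeta=2^{-n}$, $K=1$, and

$$\phi_1(x)=\min\Big\{1+\min_jx_j,\ \ (1-\zeta)\Big(1+\frac2n\min_{|S|=n/2}\sum_{j\in S}x_j\Big)\Big\}.$$

This function comes from a model of size $\mathrm{poly}(n)$, because the mean of the $n/2$ smallest entries of $x$ equals $\max\{t-\frac2n\sum_js_j:\ t-s_j\le x_j,\ s\ge0\}$. For $\varepsilon\ge2\zeta$, the $n$ majorants $2+x_j$ form an $\varepsilon$-cover. For smaller $\varepsilon$, we can use all the pieces, of which there are at most $n+2^n$. Hence $N(\varepsilon)\le n+2/\varepsilon$, and the pool of Algorithm 3.2 is polynomial.

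Now choose $2^{\Omega(n)}$ sets $S$ of size $n/2$ with $|S'\setminus S|\ge n/8$ for all distinct pairs, which a greedy selection achieves. At $x=\mathbf 1-\mathbf 1_S$ we have $\Phi(x)=2-\zeta$, and ordinary pricing returns the piece indexed by $S$. The piece of any other chosen set exceeds $\Phi(x)$ there by at least $(1-\zeta)/4>\Phi(x)/10$. On these queries, with $\varepsilon=1/10$, ordinary pricing stores $2^{\Omega(n)}$ columns.

**Preprocessing cannot be dropped from Theorem 2.1.** Let $Q$ be a 3-CNF formula in which every variable occurs and which has at most one satisfying assignment. For a clause $C$, let $\Delta_C(x)$ be the $\ell_1$-distance, on the variables of $C$, from $x$ to the nearest assignment satisfying $C$. On $X$, this is a minimum of at most seven nonnegative affine functions. Hence $\phi_1(x)=\min\{1/2,\sum_C\Delta_C(x)\}$ comes from a model of polynomial size.

If the sum is below $1/2$, the nearest assignments all agree with the rounding of $x$, which therefore satisfies $Q$. Thus $\phi_1$ has at most two affine pieces, and $N(\varepsilon)\le2$. With $\Omega=X$ and nominal cost one, $\mathrm{OPT}$ is $1$ if $Q$ is satisfiable and $3/2$ otherwise. A polynomial-time algorithm that distinguishes formulas with one satisfying assignment from formulas with none implies $\mathcal{NP}=\mathcal{RP}$ [19]. So this class has no FPTAS without preprocessing unless $\mathcal{NP}=\mathcal{RP}$.

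## 4 Application in Demand Response Portfolio Management

### 4.1 The Model

Following [6], an aggregator schedules a fraction $x_{it}\in[0,1]$ of the capacity of resource $i=1,\dots,R$ in period $t=1,\dots,T$. The delivery errors satisfy

$$|\xi_{it}|\le\alpha_ix_{it}\quad\forall i,t,\qquad \sum_{i}|\xi_{it}|\le\Gamma_t\quad\forall t.$$

We take one cost piece, $\sum_{i,t}c_{it}\xi_{it}$, which corresponds to settling shortage and surplus at the same price. We assume that $\alpha_i$ and $\Gamma_t$ are positive integers, and that the prices $c_{it}$ of period $t$ lie in $[p_t,2p_t]$ for some $p_t>0$. Let $\bar\Gamma=\sum_t\Gamma_t$. Dualizing the budgets as in [3; 6] gives

$$\Phi(x)=1+\sum_{t}\min_{\theta\ge0}\psi_t(\theta,x),\qquad \psi_t(\theta,x)=\Gamma_t\theta+\sum_i\alpha_ix_{it}(c_{it}-\theta)^+.$$

A price $\theta$ of period $t$ is *active* if $\sum_{i:c_{it}\ge\theta}\alpha_i>\Gamma_t$. Let $\Theta_t$ consist of zero and the active prices. Let $m_t(\Delta)$ be the largest size of a subset of $\Theta_t$ whose pairwise differences exceed $\Delta$, and set

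$$D(\rho)=\max_{V\ge1}\ \prod_{t:\,p_t\le V}m_t(\rho V).$$

### 4.2 Approximability

**PROPOSITION 4.1.** *For the model of Section 4.1,*

$$D(12\bar\Gamma\varepsilon)\le N(\varepsilon)\le(B+1)\,D\big(\varepsilon/(2\bar\Gamma)\big).$$

*Proof of Proposition 4.1.* For the upper bound, let $\rho=\varepsilon/(2\bar\Gamma)$. For each $V\in\{1,2,4,\dots,2^B\}$ and each $t$ with $p_t\le V$, scan $\Theta_t$ downward. Keep the largest value, and then each value more than $\rho V$ below the last one kept. For $p_t>V$, keep only zero. Each combination of kept values defines a majorant $1+\sum_t\psi_t(\theta_t,\cdot)$, giving at most $(B+1)D(\rho)$ majorants in total.

Given $x$, choose $V$ with $\Phi(x)\le V<2\Phi(x)$, and let $\theta_t$ be the smallest minimizer of $\psi_t(\cdot,x)$. If $\theta_t>0$, it is a breakpoint with negative left slope, hence an active price. In that case $p_t\le\Gamma_t\theta_t\le V$. So every $\theta_t$ can be rounded up to a kept value by at most $\rho V$. The total increase is at most $\bar\Gamma\rho V\le\varepsilon\Phi(x)$.

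For the lower bound, let $\rho=12\bar\Gamma\varepsilon$, and take $V$ and separated subsets attaining $D(\rho)$. For each tuple $(\theta_t)$ from these subsets, we construct a schedule $x$. It is zero in the periods with $p_t>V$ or $\theta_t=0$. In the remaining periods, choose it so that

$$\sum_{i:\,c_{it}>\theta_t}\alpha_ix_{it}\le\Gamma_t-\tfrac12,\qquad \sum_{i:\,c_{it}\ge\theta_t}\alpha_ix_{it}=\Gamma_t+\tfrac12.$$

This is possible because the $\alpha_i$ with price $\theta_t$ sum to at least one, and those with price at least $\theta_t$ sum to at least $\Gamma_t+1$. By convexity, in every period with $p_t\le V$,

$$\psi_t(\theta,x)\ge\psi_t(\theta_t,x)+\tfrac12|\theta-\theta_t|\qquad\forall\theta\ge0.$$

Moreover, $\Phi(x)\le1+2\bar\Gamma V\le3\bar\Gamma V$. Since $\psi_t$ is affine in $x$, the schedules $x,x'$ of two distinct tuples satisfy

$$\Phi\Big(\frac{x+x'}2\Big)>\frac{\Phi(x)+\Phi(x')}2+\frac{\rho V}4\ge(1+\varepsilon)\frac{\Phi(x)+\Phi(x')}2.$$

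Hence no majorant is within $1+\varepsilon$ of $\Phi$ at both schedules, and $N(\varepsilon)\ge D(\rho)$. ■

The cover in this proof is explicit, so it needs no preprocessing. We apply the proposition to discounted prices.

**COROLLARY 4.2.** *Fix a rational $\beta\in(0,1)$, and consider the models of Section 4.1 with $p_t=\beta^{t-T}$ and $\bar\Gamma\le L$.*

*(i) If each period has at most $q$ distinct prices, for a fixed $q$, there is an FPTAS for arbitrary $R$ and $T$.*

*(ii) Without this bound, $(R+1)^{O(\log(L/\varepsilon))}$ linear programs give a $(1+\varepsilon)$-approximation. Under Assumption 2, there is no FPTAS for arbitrary nominal instances, even with preprocessing.*

*Proof of Corollary 4.2.* A period contributes a factor larger than one to the product defining $D(\rho)$ only if $\rho V/2<p_t\le V$. For $\rho\le1$, there are $O(\log(2/\rho))$ such periods. Each factor is at most $q+1$ in case (i) and at most $R+1$ in general. Propositions 3.1 and 4.1 give both upper bounds.

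For the lower bound, take $T=R$, $\alpha_i=2$, $\Gamma_t=1$, and $c_{it}=p_t(1+i/R)$. All prices are active, and $L=\mathrm{poly}(R)$. The choice $V=p_1$ and $\rho=1/(2Rp_1)$ gives $D(\rho)\ge(R+1)^R$. For $1/\varepsilon=\lceil12R/\rho\rceil$, we thus have $N(\varepsilon)\ge(R+1)^R$, while $L/\varepsilon=2^{O(R)}$. Condition (b) of Theorem 2.1 fails. ■

In case (i), the function $\Phi$ has at least $2^T$ affine pieces whenever each period has an active price. Thus the number of relevant dual extreme points does not determine approximability.

## 5 Conclusions

Under Assumptions 1 and 2, a class of uncertainty models admits an FPTAS with preprocessing exactly when short lists of dual solutions approximate its worst-case cost. Stable majorants drive both directions. They keep the pool of a column generation method small, and when there are many of them, they encode satisfiability with an inverse-polynomial gap.

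Three questions remain open. Our reduction passes from accuracy $\varepsilon$ to $\varepsilon^3/\mathrm{poly}(L)$, so it does not characterize approximation within a fixed constant factor. The hard instances use general polyhedra $\Omega$, and structured feasible sets may allow more uncertainty models. Finally, preprocessing cannot be avoided in general, and it would be useful to identify broad classes, beyond those of Section 4, whose covers can be built in polynomial time.
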